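\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\CORE}{\mathrm{CORE}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\risk}{\mathfrak{R}}
\newcommand{\eps}{\varepsilon}

\title{Sampling Reducts and the Core One Configuration at a Time:\\
A Short Proof of the Minimax Rates and the Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Highlights}
\begin{itemize}\itemsep0pt
\item One extremal choice of witness pair drives the whole of Tran's minimax theorem
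\item A finite cover radius is always the probability floor of a single configuration
\item One inequality gives the lower bounds for both the rates and the separation
\item The lower bound improves, and the constants in the upper bound are optimal
\end{itemize}

\begin{abstract}
The reducts and the core of a sampled decision table need not be those of the
population behind it. Tran recently determined the minimax rates for recovering
both on classes given by structural zeros and probability floors, and showed that
the reduct family can require arbitrarily more data than the core. This paper gives
short, self-contained proofs of the two theorems, with the original hypotheses and
constants. The original argument for the rates works with weighted vertex covers of
witness graphs. Here we choose, for each minimal discernibility set, a witness pair
with as few unknown configurations as possible. Each unknown member of that pair
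changes the target on its own, on a support containing just the pair and the known
configurations. The upper bound, the lower bound, the constancy criterion and the
algorithm all follow directly. The proof also raises the lower bound on the risk
from $q/2$ to the attainable value $q/(1+q)$, where $q=(1-\nu)^n$ and $\nu$ is the
cover radius. Sperner's theorem is the only result used without proof.
\end{abstract}

\section{Introduction}\label{sec:intro}

Rough-set theory summarises a decision table by its reducts, the minimal attribute
sets that determine the decision, and by its core, the attributes common to all
reducts \cite{pawlak}. If the rows are drawn at random, a configuration that matters
for these summaries may never be drawn. Tran \cite{tran} asked how large the sample
must be for the summaries of the population to be recovered exactly. His paper has
two principal answers. Its most general result gives the minimax rates of both
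targets on structural-zero classes \cite[Theorem~17]{tran}. The result under its
heading ``Main theorem'' shows that the ratio of the two sample complexities is
unbounded \cite[Theorem~9]{tran}. We prove both in full.

In rough-set theory, the description of reducts by discernibility sets is due to
Skowron and Rauszer \cite{skowron}. Chen et al.\ \cite{chen} compute reducts from
selected pairs of objects that realise the minimal discernibility sets. Tran's upper
bound likewise fixes one pair for each minimal set, and then applies a union bound
and Sperner's theorem. His lower bound compares a population with a conditioned copy
of itself by Le Cam's two-point method \cite{lecam}. We keep both of these devices,
as well as his separating example.

In database theory, minimal keys are studied alongside the maximal non-keys, or
antikeys \cite{thi}. That viewpoint lies behind the complement $C\setminus e$ in
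Lemma~\ref{lem:recovery}. Sampling bounds are known for approximate dependencies and
keys \cite{kivinen,hildebrant}, but they concern a different target. The proofs in
\cite{tran} are the only earlier proofs of the two theorems known to us.

Our argument adapts a standard fact about monotone Boolean functions: every variable
of a prime implicant is essential \cite{crama}. Bases and extreme constraints play a
similar role in LP-type optimisation \cite{gartner}. In the present setting, a witness
pair with the fewest unknown configurations needs each of its unknown members, in a
sense made precise in Definition~\ref{def:pivot}. We call such members pivots. Tran
treats changes of one configuration as a special case
\cite[Propositions~10 and~16]{tran}. On a structural-zero class, no other case turns
out to be needed. This leads to three contributions.

1) We prove the minimax theorem from that one extremal choice
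(Lemma~\ref{lem:pivot} and Theorem~\ref{thm:rates}). Neither risk bound uses covers,
and the proof needs no deletion criterion for covers and no blocker duality.

2) We prove the separation without listing the reduct families or evaluating exact
recovery probabilities and total variation distances (Theorem~\ref{thm:separation}).

3) We show that the shorter argument loses nothing. Its lower bound is strictly
stronger than the original and is attained (Example~\ref{ex:two}), and its upper
constants cannot be reduced (Proposition~\ref{prop:sharp}).

Section~\ref{sec:prelim} fixes the combinatorial notation and
Section~\ref{sec:population} the statistical model. Section~\ref{sec:separation}
treats the separation and Section~\ref{sec:rates} the rates.
Section~\ref{sec:discussion} compares the proofs with the original ones, and
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

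This section contains the deterministic facts that both theorems use. The notation
is that of \cite{tran}.

\subsection{Decision tables, reducts and core}

Let $C$ be a set of $p\ge1$ attributes with finite value ranges. A
\emph{configuration}, or \emph{point}, is a vector $x=(x_a)_{a\in C}$ of values. A
\emph{table} is a possibly empty set $T$ of points, each with one label $f(x)$.
Subsets of a table inherit its labels.

\begin{definition}[reducts and core]
A set $B\subseteq C$ is \emph{sufficient} on $T$ if points of $T$ that agree on $B$
always share their label. The minimal sufficient sets are the \emph{reducts}. They
form the family $\cR(T)$, whose intersection is $\CORE(T)$. A \emph{target} $\Psi$ is
either of the maps $\cR$ and $\CORE$.
\end{definition}

Supersets of sufficient sets are sufficient, so a set is sufficient exactly when it
contains a reduct.

\subsection{Discernibility}

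\begin{definition}[witness pairs and required edges]
Two points with $f(x)\ne f(x')$ form a \emph{witness pair} of the nonempty
\emph{edge} $D(x,x')=\{a:x_a\ne x'_a\}$. Let $\cH_T$ be the set of edges with a
witness pair in $T$, and $\cC_T$ the set of its inclusion-minimal members. The
\emph{required edges} of the two targets are
\[
E_{\cR}(T)=\cC_T,\qquad E_{\CORE}(T)=\{e\in\cH_T:|e|=1\}\subseteq\cC_T .
\]
\end{definition}

By definition, $B$ is sufficient on $T$ exactly when it meets every edge of $\cH_T$.
In particular,
\begin{equation}\label{eq:core}
a\in\CORE(T)\iff C\setminus\{a\}\text{ is not sufficient on }T\iff\{a\}\in\cH_T .
\end{equation}
Sperner's theorem \cite{sperner} says that a family of subsets of a $p$-element set,
none containing another, has at most $\binom{p}{\lfloor p/2\rfloor}$ members. Hence
\begin{equation}\label{eq:K}
2|E_\Psi(T)|\le K_\Psi,\qquad\text{where}\quad K_{\CORE}=2p,\quad
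K_{\cR}=2\tbinom{p}{\lfloor p/2\rfloor}.
\end{equation}

\begin{lemma}[recovery from a subtable]\label{lem:recovery}
For $A\subseteq T$, we have $\Psi(A)=\Psi(T)$ if and only if
$E_\Psi(T)\subseteq\cH_A$.
\end{lemma}

\begin{proof}
Since $\cH_A\subseteq\cH_T$, the claim for the core follows from
Eq.~\eqref{eq:core}. Consider the family. If $\cC_T\subseteq\cH_A\subseteq\cH_T$, the
three families have the same hitting sets, because the outer two do. Thus
$\cR(A)=\cR(T)$. If instead $e\in\cC_T\setminus\cH_A$, then by minimality no edge of
$\cH_A$ lies inside $e$. So $C\setminus e$ contains a reduct of $A$ but no reduct
of~$T$.
\end{proof}

This criterion appears as \cite[Lemma~2(iii)]{tran}, where it is derived from blocker
duality \cite{edmonds}.

\section{Population rough-set identification}\label{sec:population}

This section defines the estimation problem and proves the inequality behind the
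lower bounds of both theorems.

\subsection{Populations, risks and sample complexity}

A \emph{population} $P$ is a probability law on labelled points whose support is a
table, so labels are deterministic. Its target $\Psi(P)$ is the target of that table.
We observe $n\ge1$ independent labelled draws, and write $O_n$ for the table of points
drawn. The \emph{plug-in estimator} is $\Psi(O_n)$.

\begin{definition}[minimax risk and sample complexity]
For a class $\cP$ of populations and $0<\delta<1$, put
\[
\risk_n(\Psi;\cP)=\inf_{\tilde\Psi}\,\sup_{P\in\cP}P^n\{\tilde\Psi\ne\Psi(P)\},
\qquad
n_\Psi(\delta;\cP)=\min\{n\ge1:\risk_n(\Psi;\cP)\le\delta\}.
\]
The estimator $\tilde\Psi$ may depend on $\cP$ and may use independent randomisation,
which is included in the probability. Throughout, $\min\emptyset=+\infty$. We also
write $n_{\mathrm{family}}$ for $n_{\cR}$ and $n_{\mathrm{core}}$ for $n_{\CORE}$.
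\end{definition}

\subsection{A two-point inequality}

We use the following form of the two-point method \cite{lecam}.

\begin{lemma}[common component]\label{lem:two}
Let $P,Q\in\cP$ satisfy $\Psi(P)\ne\Psi(Q)$. Suppose that $P\ge\alpha M$ and
$Q\ge\beta M$ pointwise, where $M$ is a probability law on labelled points and
$\alpha,\beta>0$. Then $\risk_n(\Psi;\cP)\ge1/(\alpha^{-n}+\beta^{-n})$.
\end{lemma}

\begin{proof}
Let $\tilde\Psi$ have worst-case error $r$ on $\cP$. No output equals both targets,
while $M^n\le\alpha^{-n}P^n$ and $M^n\le\beta^{-n}Q^n$. Therefore
\[
1\le M^n\{\tilde\Psi\ne\Psi(P)\}+M^n\{\tilde\Psi\ne\Psi(Q)\}
\le(\alpha^{-n}+\beta^{-n})\,r.\qedhere
\]
\end{proof}

\section{Core--family separation on a three-population class}\label{sec:separation}

\subsection{Construction}

Let $C=\{a_1,a_2,a_3\}$ and $0<\eps\le1/4$. Tran's class $\cP_\eps$ consists of three
populations with the same four points and the same masses:
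\[
\begin{array}{l|cccc}
\text{point}&000&001&100&111\\
\text{mass}&1/4&1/2-\eps&1/4&\eps\\ \hline
\text{label under }P^{(0)}&0&0&1&0\\
\text{label under }P^{(1)}&0&0&1&1\\
\text{label under }P^{(2)}&0&1&0&1
\end{array}
\]

\subsection{The separation theorem}

\begin{theorem}[separation; {\cite[Theorem~9]{tran}}]\label{thm:separation}
For $0<\delta<1/2$ and $0<\eps\le1/4$,
\[
n_{\mathrm{core}}(\delta;\cP_\eps)\le
\left\lceil\frac{\log(2/\delta)}{\log(4/3)}\right\rceil,\qquad
n_{\mathrm{family}}(\delta;\cP_\eps)\ge
\left\lceil\frac{\log(1/(2\delta))}{-\log(1-\eps)}\right\rceil
\ge\frac{\log(1/(2\delta))}{2\eps},
\]
and the plug-in estimator achieves the first bound. Thus, for fixed $\delta$, the
ratio $n_{\mathrm{family}}/n_{\mathrm{core}}$ tends to infinity as $\eps\downarrow0$.
In particular, it is unbounded over classes on which neither target is constant.
\end{theorem}

\begin{proof}
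\emph{Core.} The only pairs differing in a single attribute are $\{000,100\}$ and
$\{000,001\}$. In each population exactly one of them is a witness pair, and by
Eq.~\eqref{eq:core} the three cores are $\{a_1\},\{a_1\},\{a_3\}$. The plug-in core is
correct once both points of that pair are drawn. Each has mass at least $1/4$, so the
error is at most $2(3/4)^n$.

\emph{Family.} The set $\{a_1\}$ is sufficient under $P^{(1)}$ but not under
$P^{(0)}$, so their reduct families differ. Both laws dominate $(1-\eps)M$, where $M$
is their common conditional law on the first three points. By Lemma~\ref{lem:two}, the
minimax risk is at least $\frac12(1-\eps)^n$.

Solving for $n$ and using $-\log(1-\eps)\le2\eps$ gives the bounds. The two paragraphs
also show that neither target is constant on $\cP_\eps$.
\end{proof}

\section{Minimax rates on structural-zero classes}\label{sec:rates}

This section recalls Tran's classes and radii, makes the extremal choice, and deduces
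the rates.

\subsection{Structural-zero classes and floor radii}

Fix a nonempty table $S$, a possibly empty set $S_0\subseteq S$ of \emph{known}
points, and \emph{floors} $w:S\to(0,1]$ with $w(S)\le1$. Here
$w(V)=\sum_{x\in V}w(x)$.

\begin{definition}[structural-zero class]
A nonempty table $T$ is \emph{admissible} if $S_0\subseteq T\subseteq S$. The class
$\cQ$ consists of all populations $Q$ with admissible support such that
$Q(x)\ge w(x)$ at each point of that support.
\end{definition}

\begin{definition}[optional covers and floor radii]
An \emph{optional cover} of an edge $e$ in $T$ is a set $V\subseteq T\setminus S_0$
that meets every witness pair of $e$ in $T$. The \emph{floor radius} of $\Psi$ is
\begin{equation}\label{eq:nu}
\nu_\Psi=\min\{w(V):T\text{ admissible},\ e\in E_\Psi(T),\
V\text{ an optional cover of }e\text{ in }T\}.
\end{equation}
We also write $\nu_{\mathrm{fam}}$ for $\nu_{\cR}$ and $\nu_{\mathrm{core}}$ for
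$\nu_{\CORE}$.
\end{definition}

\subsection{Pivots}

\begin{definition}[pivot]\label{def:pivot}
A point $x\in S\setminus S_0$ is a \emph{pivot} for $\Psi$, with \emph{partner}
$x'\in S$, if $\{x,x'\}$ is a witness pair of an edge $e$ such that
\[
e\in E_\Psi(S_0\cup\{x,x'\})\qquad\text{and}\qquad e\notin\cH_{S_0\cup\{x'\}} .
\]
\end{definition}

\begin{lemma}[extremal witness pair]\label{lem:pivot}
If $T$ is admissible, every $e\in E_\Psi(T)$ has a witness pair in $T$ each of whose
points is known or is a pivot.
\end{lemma}

\begin{proof}
Among the witness pairs of $e$ in $T$, take $\{x,x'\}$ with the fewest points outside
$S_0$. The edge $e$ is still minimal in the subtable $S_0\cup\{x,x'\}$, so it belongs
to $E_\Psi(S_0\cup\{x,x'\})$. Suppose that $x\notin S_0$. A witness pair of $e$ in
$S_0\cup\{x'\}$ would have fewer points outside $S_0$ than $\{x,x'\}$, so there is
none. Hence $x$ is a pivot. The same argument applies to $x'$.
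\end{proof}

\subsection{Minimax rates}

The next statement contains every assertion of \cite[Theorem~17]{tran}. It adds
Eq.~\eqref{eq:pivot} and the bound $q/(1+q)$.

\begin{theorem}[minimax rates]\label{thm:rates}
Let $\Psi\in\{\cR,\CORE\}$ and $\hat\Psi_n=\Psi(O_n\cup S_0)$.

(a) The floor radius satisfies
\begin{equation}\label{eq:pivot}
\nu_\Psi=\min\{w(x):x\text{ is a pivot for }\Psi\}.
\end{equation}
It is infinite if and only if $\Psi$ is constant on $\cQ$, and
$\nu_{\mathrm{fam}}\le\nu_{\mathrm{core}}$. The minimum in Eq.~\eqref{eq:nu} is
unchanged if $T$ is required to be $S_0\cup\{x,x'\}$ for a witness pair $\{x,x'\}$ of
$e$. Both radii can be computed in $O(|S|^2(|S_0|+2)^2p)$ unit-cost operations,
whatever the number of labels.

(b) If $\nu_\Psi=+\infty$, then $\hat\Psi_n$ is always correct, so
$\risk_n(\Psi;\cQ)=0$ and $n_\Psi(\delta;\cQ)=1$ for all $n\ge1$ and $0<\delta<1$.
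Otherwise $0<\nu_\Psi<1$, and for every $n\ge1$, with $q=(1-\nu_\Psi)^n$,
\begin{equation}\label{eq:risk}
\frac q2<\frac q{1+q}\le\risk_n(\Psi;\cQ)
\le\sup_{Q\in\cQ}Q^n\{\hat\Psi_n\ne\Psi(Q)\}\le K_\Psi\,q .
\end{equation}
The last inequality can also be strict. For $0<\delta<1/2$ it follows that
\begin{equation}\label{eq:sample}
\frac{\log(1/(2\delta))}{-\log(1-\nu_\Psi)}\le n_\Psi(\delta;\cQ)
\le\left\lceil\frac{\log(K_\Psi/\delta)}{-\log(1-\nu_\Psi)}\right\rceil .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Radius.} Every cover in Eq.~\eqref{eq:nu} meets the pair of
Lemma~\ref{lem:pivot} outside $S_0$, and so contains a pivot. Conversely, if $x$ is a
pivot with partner $x'$, then $\{x\}$ is an optional cover of the required edge
$D(x,x')$ in $S_0\cup\{x,x'\}$. This proves Eq.~\eqref{eq:pivot} and the restriction
on $T$. A pivot for the core is a pivot for the family, so
$\nu_{\mathrm{fam}}\le\nu_{\mathrm{core}}$. To list the pivots, test
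Definition~\ref{def:pivot} on the at most $|S|^2$ ordered pairs $(x,x')$. One test
compares $D(x,x')$ with the edges of at most $(|S_0|+2)^2$ pairs, at cost $O(p)$ each.

\emph{Upper bound.} Let $Q\in\cQ$ have support $T$. Take one pair from
Lemma~\ref{lem:pivot} for each $e\in E_\Psi(T)$, and let $W$ be the set of their points
outside $S_0$. Then $W$ consists of at most $K_\Psi$ pivots by Eq.~\eqref{eq:K}, and
Lemma~\ref{lem:recovery} gives
\[
\Psi(A)=\Psi(Q)\qquad\text{whenever}\quad S_0\cup W\subseteq A\subseteq T .
\]
If $\nu_\Psi=+\infty$, then $W=\emptyset$ and $\hat\Psi_n=\Psi(Q)=\Psi(S_0)$. So the
estimator is always correct and the target is constant. If $\nu_\Psi<\infty$, an error
requires some $x\in W$ to be missed by all $n$ draws. Since
$Q(x)\ge w(x)\ge\nu_\Psi$ on $W$, this has probability at most $K_\Psi q$.

\emph{Lower bound.} Let $\nu_\Psi<\infty$, and take a pivot $x$ with $w(x)=\nu_\Psi$
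and partner $x'$. Then $0<\nu_\Psi\le1-w(x')<1$. Let $P$ give each point of
$S_0\cup\{x,x'\}$ its floor, with all remaining mass added to $x'$. Let $Q$ be $P$
conditioned on $S_0\cup\{x'\}$. Conditioning only increases the surviving masses, so
$P,Q\in\cQ$. By Definition~\ref{def:pivot} and Lemma~\ref{lem:recovery},
$\Psi(P)\ne\Psi(Q)$, so the target is not constant. As $P\ge(1-\nu_\Psi)Q$,
Lemma~\ref{lem:two} with $M=Q$, $\alpha=1-\nu_\Psi$ and $\beta=1$ gives the bound
$q/(1+q)$.

Solving Eq.~\eqref{eq:risk} for $n$ gives Eq.~\eqref{eq:sample}, and the following
example shows the remaining strictness.
\end{proof}

\begin{example}[one unknown point]\label{ex:two}
Let $p=1$, $S=\{0,1\}$, $f(x)=x$, $S_0=\{0\}$ and $w\equiv1/2$. The class consists of
the point mass at $0$ and the uniform law. For either target, $\nu_\Psi=1/2$,
$K_\Psi=2$, and $\hat\Psi_n$ has worst-case error $q<K_\Psi q$. Now alter
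$\hat\Psi_n$ so that, when the point $1$ is unseen, it returns $\Psi(S)$ with
probability $q/(1+q)$. Its error becomes $q/(1+q)$ under both laws, so that lower
bound is attained.
\end{example}

\subsection{Optimality of the constants}

Tran lists the dependence of the family constant on $p$ among his open questions
\cite[Section~8.3]{tran}. The next result, which the proofs above do not use, shows
that neither constant can be lowered when the value ranges are unrestricted.

\begin{proposition}[sharp constants]\label{prop:sharp}
For every $p\ge2$ and either target, there is a structural-zero class with
$\risk_n(\Psi;\cQ)/(1-\nu_\Psi)^n\to K_\Psi$ as $n\to\infty$.
\end{proposition}

\begin{proof}
Write $K=K_\Psi$. Let $e_1,\dots,e_{K/2}$ be the subsets of $C$ of size $1$ for the
core, or of size $\lfloor p/2\rfloor$ for the family. Let $S$ consist of the points
$u_j=(2j,\dots,2j)$, labelled $0$, and $v_j=u_j+\mathbf 1_{e_j}$, labelled $1$. Put
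$S_0=\emptyset$ and $w\equiv1/K$. Points with different indices differ in every
attribute, so each $e_j$ is a required edge of $S$ with the single witness pair
$\{u_j,v_j\}$. Hence $\nu_\Psi=1/K$, and deleting any point of $S$ changes the target
by Lemma~\ref{lem:recovery}.

Let $P$ and $P_x$ be uniform on $S$ and on $S\setminus\{x\}$; all these laws lie in
$\cQ$. Let $\tilde\Psi$ have worst-case error $r$. The $K$ events
$F_x=\{O_n=S\setminus\{x\},\ \tilde\Psi=\Psi(P_x)\}$ are disjoint, and each is an
error under $P$. With $q=(1-1/K)^n$ we have $P^n(F_x)=qP_x^n(F_x)$, and a union bound
gives $P_x^n(F_x)\ge1-Kq-r$. Thus $r\ge Kq(1-Kq-r)$, that is,
$r\ge Kq(1-Kq)/(1+Kq)$. Combine this with Eq.~\eqref{eq:risk} and let $n\to\infty$.
\end{proof}

\section{Discussion}\label{sec:discussion}

This section identifies which steps of the original proofs have been removed, and what
the argument does not cover.

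\subsection{Covers and single configurations}

The original proof of the rates reduces to an arbitrary witness pair, or to any pair
not contained in $S_0$. An unknown point of such a pair may be dispensable, so covers
have to be carried through every later step. The extremal choice removes that
possibility at the start. Table~\ref{tab:compare} records the effect.

\begin{table}[htbp]
\centering\small
\caption{Steps in the two proofs of the minimax theorem.}\label{tab:compare}
\begin{tabular}{@{}p{0.15\linewidth}p{0.46\linewidth}p{0.32\linewidth}@{}}
\toprule
Step & Proof in \cite{tran} & Present proof\\
\midrule
Change of target & Deletion criterion for covers (Proposition~13(a) there), using
blocker duality & Lemma~\ref{lem:recovery}\\
Constancy & Separate argument with the union of two supports & By-product of the two
risk bounds\\
Radius & Restriction of covers to small supports, then a minimisation over covers for
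each pair & Smallest floor of a pivot\\
Upper bound & Second restriction of covers, then a union bound over the minimal covers
inside each pair & Union bound over pivots\\
Lower bound & Proof that an optimal cover is proper, overlap of the product laws, and
reduction to a test & Deletion of one pivot, and Lemma~\ref{lem:two}\\
\bottomrule
\end{tabular}
\end{table}

For the separation the gain is more modest, since the example and its mechanism are
Tran's. A union bound replaces his exact recovery formulas. Lemma~\ref{lem:two}
replaces the chain of conditional laws, total variation and testing in
\cite[Lemma~6, Propositions~7 and~8]{tran}.

\subsection{Limitations}

Single points suffice because $\cQ$ contains a population on every admissible
support. At one fixed population, the plug-in error exponent can depend on a cover
with several points \cite[Proposition~12 and Example~2]{tran}, and we make no claim to
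simplify that analysis. Proposition~\ref{prop:sharp} uses value ranges that grow with
$p$, so it leaves the best constants for binary attributes undetermined. As in
\cite{tran}, labels are deterministic throughout.

\section{Conclusion}\label{sec:conclusion}

On a structural-zero class, the target of any population is recovered from the known
points together with at most $K_\Psi$ pivots. Each pivot, in turn, separates the
targets of two members of the class whose supports differ only in that point. The
smallest floor of a pivot therefore controls the minimax risk from both sides, which
gives Tran's rates. The same two-point inequality, applied to a change of one label,
gives his unbounded separation.

\end{document}
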